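# Newton-LESS Revisited: The Gaussian Rate from One Extra Row

Claude

*Autonomous unpublished manuscript*

## Abstract

Dereziński, Lacotte, Pilanci and Mahoney proved that the Newton Sketch with sparse LESS embeddings of size $m$ in dimension $d$ converges locally at the rate $\frac dm\big(1\pm O(d^{-1/2})\big)$, just as it does with dense Gaussian embeddings. We give a short proof of their theorem. We append one independent row to the sketch and examine the leverage scores of the enlarged matrix. They are exchangeable and add up to $d$, so a determinant identity shows that they concentrate around $d/m$. This one estimate yields both inverse moments of the sketched Hessian. The argument needs only a lower bound on the sketched Hessian, and only four moments of the sketch entries. It also gives a larger region of convergence.

## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be convex and twice differentiable, and suppose that we wish to compute a minimizer $x^*$. In many applications the Hessian is available in factored form, $\nabla^2f(x)=A(x)^\top A(x)$, where $A(x)$ has $n\gg d$ rows. Multiplying out this product is the expensive part of a Newton step. The Newton Sketch [PW17] first compresses the factor with a fresh random $m\times n$ matrix $S_t$:

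$$x_{t+1}=x_t-\mu\,\big(A(x_t)^\top S_t^\top S_tA(x_t)\big)^{-1}\nabla f(x_t).\tag{1}$$

Newton-LESS [DLPM21] takes $S_t$ to be a Leverage Score Sparsified (LESS) embedding, with $O(d)$ non-zeros in each row. The main theorem of [DLPM21] determines its local rate, from above and from below, to relative accuracy $O(1/\sqrt d)$.

The original proof has several layers. It imports the analysis of the first inverse moment from [DLDM21], along with a martingale bound on the variance of resolvent traces. It splits the second inverse moment into seven error terms, the last of which is controlled by a self-bounding inequality. It also needs a two-sided subspace embedding, which rests on a Hanson–Wright inequality for sparsified vectors. This leads to our question:

> Is there a direct reason for the rate to be $d/m$?

There is: the leverage scores of the sketched matrix sum to $d$, whatever the distribution of its rows. We build the proof on this fact.

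**Contributions.**

1. We show that these leverage scores concentrate by comparing two of them. No concentration of traces is needed.
2. We obtain the first and second inverse moments from the same short calculation, with no self-bounding step.
3. We keep the iterates near $x^*$ by showing that $f$ decreases. This removes the upper half of the subspace embedding, and with it all sub-Gaussian tail estimates.

Beyond elementary facts, the proof uses two textbook results: the matrix Bernstein inequality and the stability of a self-concordant Hessian.

### 1.1 Main results

We call a sketch *admissible* if it satisfies Definition 2 below. This covers LESS, LESS-uniform and dense sub-Gaussian embeddings, with the parameters used in [DLPM21].

**Theorem 1.** *Let $H=\nabla^2f(x^*)$ be positive definite, and suppose that one of the following holds:*

- *(a) $f$ is self-concordant, in which case we set $r=1$;*
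- *(b) $\nabla^2f$ is $L$-Lipschitz, in which case we set $r=\lambda_{\min}(H)^{3/2}/L$.*

*Let $T\ge1$ and $\delta\in(0,\frac12]$. Run (1) with admissible sketches of size $m\ge Cd\log(dT/\delta)$ and step size $\mu=1-\frac dm$, from a point $x_0\neq x^*$ with $\|x_0-x^*\|_H<r/\sqrt m$. Then there is an event $\mathcal G$ of probability at least $1-\delta$ such that*

$$\left(\mathbb E\left[\frac{\|x_T-x^*\|_H^2}{\|x_0-x^*\|_H^2}\ \middle|\ \mathcal G\right]\right)^{1/T}\approx_\epsilon\ \frac dm,\qquad \epsilon=O\Big(\frac1{\sqrt d}\Big).$$

*Here $\|v\|_H^2=v^\top Hv$, and $a\approx_\epsilon b$ stands for $|a-b|\le\epsilon b$.*

**Remark 2.** This contains Theorem 1 of [DLPM21]. The neighborhood given there has the smaller radius $r\sqrt d/m$, and the entries there are sub-Gaussian. If matrix Bernstein is replaced by a theorem of Oliveira [Oli16], our proof also works for $m\ge C(d+\log(T/\delta))$; see Appendix C.3.

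For least squares we have $L=0$, so $r=\infty$. Moreover $f(x)-f(x^*)=\frac12\|x-x^*\|_H^2$. We therefore recover the global guarantee of [DLPM21].

**Corollary 3.** *Let $f(x)=\frac12\|Ax-b\|^2$, where $A$ has full column rank. With $m$, $\mu$, $\epsilon$ and $\mathcal G$ as in Theorem 1, every $x_0\ne x^*$ satisfies*

$$\left(\mathbb E\left[\frac{f(x_T)-f(x^*)}{f(x_0)-f(x^*)}\ \middle|\ \mathcal G\right]\right)^{1/T}\approx_\epsilon\ \frac dm.$$

The paper [DLPM21] also has results for regularized and distributed variants of (1). We do not treat those variants.

### 1.2 Related work

The Newton Sketch is due to Pilanci and Wainwright [PW17]. Its exact rate for least squares with Gaussian embeddings was computed by Lacotte and Pilanci [LP19].

The closest works to ours are [DLPM21] and [DLDM21], the latter of which introduced LESS embeddings. From them we take the reduction to two inverse moments, the variance condition on quadratic forms, and the use of the Sherman–Morrison formula to separate one row. Our verification of the variance condition in Appendix C.1 is their calculation, included for completeness.

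Later work studies the bias of sparser sketches [GTD24] and obtains problem-independent rates for row sampling [NLLM25]. Ma, Li and Drineas [MLD26] give a short variance analysis of iterative ridge regression with fresh sampling. It provides upper bounds on the rate, with an extra factor that depends on the conditioning or on the embedding distortion.

Adding an exchangeable sample is a familiar device in the theory of least squares [FW02]. In particular, Mourtada [Mou22] studies the expected trace of an inverse sample covariance matrix using the fact that the added sample has mean leverage $d/(m+1)$. We supplement that fact with a variance bound and apply it to both matrix moments. The principle that lower spectral bounds need only weak moment assumptions is developed in [KM15, Oli16].

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. Throughout,

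$$\mu=1-\frac dm,\qquad \rho=\frac{\sqrt d}{m}.$$

The large constant $C$ and the constants in $O(\cdot)$ depend only on the moment parameters $\kappa$ and $\alpha$ introduced below.

**Definition 1 (Leverage scores).** For $A\in\mathbb R^{n\times d}$ of rank $d$, let $U=A(A^\top A)^{-1/2}$ have rows $u_i^\top$. The leverage scores of $A$ are $l_i=\|u_i\|^2$.

**Definition 2 (Admissible sketches).** Draw indices $t_1,\dots,t_s$ independently from a distribution $p$ on $\{1,\dots,n\}$. The associated *$(p,s)$-sparsifier* is the vector $\xi$ with entries

$$\xi_i=\sqrt{\#\{j:t_j=i\}/(sp_i)},$$

where $\xi_i=0$ if $p_i=0$. A sketch is *admissible* for $A$ if its rows are $w_i^\top/\sqrt{m-d}$, where $w_1,\dots,w_m$ are independent copies of $g\circ\xi$ and:

1. $g$ has independent entries with mean $0$, variance $1$ and fourth moment at most $\kappa$;
2. $\xi$ is independent of $g$, and is either the all-ones vector or a $(p,s)$-sparsifier with $sp_i\ge l_i/4$ for all $i$.

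LESS has $p_i\ge l_i/(2d)$ and $s\ge d/2$. LESS-uniform has $p_i=1/n$ and $s\ge n\max_il_i$. Both are admissible. In (1), we assume that $S_t$ is admissible for $A(x_t)$ conditionally on the past.

## 3 Gaussian Inverse Moments for Sparse Sketches

Fix $A$, put $z_i=U^\top w_i$, and define

$$W=\sum_{i=1}^mz_iz_i^\top,\qquad V=\sum_{i=2}^mz_iz_i^\top.$$

The normalized sketched Hessian is $U^\top S^\top SU=W/(\mu m)$. We need two properties of the i.i.d. vectors $z_i$. The first is the variance condition of [DLDM21, DLPM21].

**Condition 1.** $\mathbb E[z_iz_i^\top]=I$, and $\operatorname{Var}[z_i^\top Bz_i]\le\alpha\|B\|_F^2$ for every positive semidefinite $B$.

Choosing $B=vv^\top$ gives

$$\mathbb E(v^\top z_i)^4\le(1+\alpha)\|v\|^4.\tag{2}$$

The second property is a crude lower bound on the spectrum.

**Condition 2.** The event $\mathcal E=\{V\succeq\frac34mI\}$ fails with probability $\gamma\le m^{-2}$.

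**Theorem 4.** *Let $m\ge2d$ and assume Conditions 1 and 2. Let $R=mW^{-1}$ on $\mathcal E$, and $R=0$ otherwise. Then*

$$\big\|\mu\,\mathbb E[R]-I\big\|=O(\rho),\qquad\big\|\mu^2\,\mathbb E[R^2]-\mathbb E[R]\big\|=O(\rho).\tag{3}$$

*Consequently,*

$$\Big\|\mathbb E\big[\mathbf 1_{\mathcal E}(I-\mu^2R)^2\big]-\frac dm\,I\Big\|=O(\rho).\tag{4}$$

The proof is in Appendix A. By (3), the normalized inverse $\mu R$ has first moment $I$ and second moment $\frac m{m-d}I$, up to $O(\rho)$. A Gaussian sketch has the same moments to this accuracy.

The next lemma, proved in Appendix C, shows that Theorem 4 applies to our sketches.

**Lemma 5.** *An admissible sketch satisfies Condition 1 with $\alpha=5\kappa+9$. If $T\geq1$, $\delta\le\frac12$ and $m\ge Cd\log(dT/\delta)$, then it also satisfies Condition 2, with $\gamma\le\min\{\delta/T,\,m^{-2}\}$.*

## 4 Convergence Analysis

For a quadratic $f$, one step multiplies the normalized error by $I-\mu^2R$, so (4) is the one-step rate. For general $f$ we use one of the following assumptions.

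**Assumption (a).** $f$ is $C^3$, and its restriction $\phi$ to any line satisfies $|\phi'''|\le2(\phi'')^{3/2}$.

**Assumption (b).** $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|$ for all $x,y$.

Either one makes the Hessian nearly constant close to $x^*$. Given $x_0$ as in Theorem 1, we show that the iterates stay in the local sublevel set

$$\mathcal K=\big\{x:\ \|x-x^*\|_H\le2\|x_0-x^*\|_H,\ \ f(x)\le f(x_0)\big\}.$$

**Lemma 6.** *Let $m\ge\max\{2d,3600\}$, and let $f$ and $x_0$ be as in Theorem 1. Then $\nabla^2f$ is positive definite on $\mathcal K$. Let $x^+$ be the result of one step of (1) from a fixed $x\in\mathcal K$, using a sketch that satisfies Conditions 1 and 2 for $A(x)$. Then $x^+\in\mathcal K$ on $\mathcal E$, and*

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|x^+-x^*\|_H^2\big]=\Big(\frac dm+O(\rho)\Big)\|x-x^*\|_H^2.$$

Since $\rho=\frac dm\cdot\frac1{\sqrt d}$, Theorem 1 follows by iterating this lemma. We carry indicators through the iteration and condition only at the end, because conditioning on the success of later steps can change the law of earlier ones. Both proofs are in Appendix B.

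## 5 Conclusions

The ratio $d/m$ in the rate of Newton-LESS is the average leverage score of the sketched matrix. The variance condition makes any two such scores close, and their sum is fixed, so each is close to the average. This determines the rate to relative accuracy $O(1/\sqrt d)$. With regularization the sum of the scores is random, and it would be interesting to find an equally short argument in that setting.

## A Inverse Moments from One Extra Row (Proof of Theorem 4)

Let $z_0$ be one more independent copy of $z_1$, and set

$$W_+=W+z_0z_0^\top,\qquad\mathcal F=\{W_+\succeq\tfrac34mI\}\supseteq\mathcal E.$$

Let $G=W_+^{-1}$ on $\mathcal F$, and $G=0$ otherwise. Define

$$h_i=z_i^\top Gz_i\in[0,1],\qquad i=0,\dots,m.$$

The matrix $G$ is invariant under permutations of $z_0,\dots,z_m$, so the $h_i$ are exchangeable. On $\mathcal F$ they sum to $\operatorname{tr}(GW_+)=d$. Note also that $\|R\|,\|mG\|\le\frac43$, and that $\mathcal E$ is independent of $(z_0,z_1)$.

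### A.1 Concentration of the leverage scores

On $\mathcal E$, put $q_i=z_i^\top V^{-1}z_i$ for $i=0,1$. Apply the matrix determinant lemma to both sides of $W_+-z_0z_0^\top=V+z_1z_1^\top$. This gives

$$(1-h_0)\det W_+=(1+q_1)\det V.$$

The same holds with the indices $0$ and $1$ exchanged. Subtracting the two identities, we find that on $\mathcal E$,

$$|h_0-h_1|=\frac{\det V}{\det W_+}\,|q_0-q_1|\le|q_0-q_1|.$$

Given $V\succeq\frac34mI$, the variables $q_0,q_1$ are i.i.d. By Condition 1, their variance is at most $\alpha\|V^{-1}\|_F^2\le2\alpha d/m^2$. Hence

$$\mathbb E(h_0-h_1)^2\le4\alpha\rho^2+\gamma.$$

On $\mathcal F$ we have $h_0-\frac d{m+1}=\frac1{m+1}\sum_{j=0}^m(h_0-h_j)$. Off $\mathcal F$ the left side has absolute value at most $1$. Jensen's inequality and exchangeability therefore give

$$\mathbb E\Big(h_0-\frac d{m+1}\Big)^2\le\mathbb E(h_0-h_1)^2+\gamma.$$

Since $\gamma\le\rho^2$ and $\frac dm-\frac d{m+1}\le\rho$, we conclude that

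$$\mathbb E\Big(h_0-\frac dm\Big)^2=O(\rho^2).\tag{5}$$

### A.2 The first and second moments

Fix a unit vector $v$, and consider the scalars

$$a=v^\top z_0,\qquad b=v^\top Rz_0,\qquad c=m\,v^\top Gz_0.$$

On $\mathcal E$, the Sherman–Morrison formula reads $G=W^{-1}-(1-h_0)W^{-1}z_0z_0^\top W^{-1}$, where $1-h_0=(1+z_0^\top W^{-1}z_0)^{-1}$. Thus

$$c=(1-h_0)\,b,\qquad m\,v^\top Gv=v^\top Rv-\frac{1-h_0}{m}\,b^2\qquad\text{on }\mathcal E.\tag{6}$$

**Moments of $b$, by independence.** The matrix $R$ is bounded and independent of $z_0$. By isotropy and (2),

$$\mathbb E[ab]=v^\top\mathbb E[R]v,\qquad\mathbb E[b^2]=v^\top\mathbb E[R^2]v,\qquad\mathbb E[a^4]+\mathbb E[b^4]=O(1).\tag{7}$$

**Moments of $c$, by symmetry.** Summing over the $m+1$ exchangeable rows gives

$$(m+1)\,\mathbb E[Gz_0z_0^\top]=\mathbb E[GW_+]=\Pr(\mathcal F)\,I,$$

$$(m+1)\,\mathbb E[Gz_0z_0^\top G]=\mathbb E[GW_+G]=\mathbb E[G].$$

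Therefore

$$\mathbb E[ac]=1+O(1/m),\qquad\mathbb E[c^2]=\tfrac m{m+1}\,\mathbb E[m\,v^\top Gv]=v^\top\mathbb E[R]v+O(1/m).\tag{8}$$

The last equality uses the second identity of (6) on $\mathcal E$, and the bound $\|mG\|\le\frac43$ off $\mathcal E$.

**Comparison.** Off $\mathcal E$ we have $b=0$ and $|ac|,c^2\le2\|z_0\|^2$. By independence, $\mathbb E[\mathbf 1_{\mathcal E^c}\|z_0\|^2]=\gamma d\le\rho^2$. The first identity of (6) now gives

$$\big|\mathbb E[ac]-\mu\,\mathbb E[ab]\big|\le\mathbb E\big[|h_0-\tfrac dm|\,|ab|\big]+2\rho^2,$$

$$\big|\mathbb E[c^2]-\mu^2\,\mathbb E[b^2]\big|\le2\,\mathbb E\big[|h_0-\tfrac dm|\,b^2\big]+2\rho^2.$$

Both right-hand sides are $O(\rho)$, by Cauchy–Schwarz, (5) and (7). Substitute (7) and (8) on the left and take the supremum over $v$. Since the matrices involved are symmetric, this proves (3).

Finally, with all errors measured in spectral norm,

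$$\begin{aligned}\mathbb E\big[\mathbf 1_{\mathcal E}(I-\mu^2R)^2\big]&=(1-\gamma)I-2\mu^2\,\mathbb E[R]+\mu^4\,\mathbb E[R^2]\\&=I-\mu^2\,\mathbb E[R]+O(\rho)\\&=(1-\mu)I+O(\rho).\end{aligned}$$

This is (4). ∎

## B Local Convergence (Proofs of Lemma 6 and Theorem 1)

### B.1 Proof of Lemma 6

**Normalization.** Put $\eta=12/\sqrt m\le\frac15$, and let

$$\mathcal B=\{y:\|y-x^*\|_H\le4\|x_0-x^*\|_H\}\supseteq\mathcal K.$$

We claim that $\|H^{-1/2}\nabla^2f(y)H^{-1/2}-I\|\le\eta$ for $y\in\mathcal B$. Write $u=\|y-x^*\|_H\le4r/\sqrt m$.

- Under (b), the norm is at most $Lu/\lambda_{\min}(H)^{3/2}\le\eta$.
- Under (a), we use the standard bound $(1-u)^2H\preceq\nabla^2f(y)\preceq(1-u)^{-2}H$, valid for $u<1$ [Nes04, Theorem 4.1.6]. Since $u\le\frac1{15}$, the norm is at most $3u\le\eta$.

In particular, the Hessian is positive definite on $\mathcal K$.

The change of variables $y\mapsto H^{1/2}(y-x^*)$ commutes with (1). It multiplies the $z_i$ by a fixed orthogonal matrix, which preserves $\mathcal E$ and both conditions. So we may assume that $x^*=0$ and $H=I$. Integrating along the segment from $0$ to $y\in\mathcal B$ then gives

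$$\|\nabla^2f(y)-I\|\le\eta,\qquad\|\nabla f(y)-y\|\le\eta\|y\|,\qquad f(y)-f(0)\approx_\eta\tfrac12\|y\|^2.\tag{9}$$

**The step.** Let $J=\nabla^2f(x)^{-1/2}$ and $M=\mu^2R$. By (9), $\|J-I\|\le\eta$. On $\mathcal E$ we have $0\prec M\preceq\frac43I$, and (1) becomes

$$x^+=x-JMJ\,\nabla f(x)=(I-M)x+e,\qquad\|e\|\le\tfrac43\big((1+\eta)^3-1\big)\|x\|\le5\eta\|x\|.\tag{10}$$

**The rate.** By (4),

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|(I-M)x\|^2\big]=\Big(\frac dm+O(\rho)\Big)\|x\|^2=O\Big(\frac dm\Big)\|x\|^2.$$

By (10) and Cauchy–Schwarz, replacing $(I-M)x$ with $x^+$ changes this expectation by $O\big(\eta\sqrt{d/m}+\eta^2\big)\|x\|^2=O(\rho)\|x\|^2$. This is the claimed estimate.

**Invariance of $\mathcal K$.** On $\mathcal E$ we have $\|I-M\|\le1$, so (10) gives $\|x^+\|\le2\|x\|$. The segment from $x$ to $x^+$ therefore lies in $\mathcal B$. With $\Delta=x^+-x$,

$$\nabla f(x)^\top\Delta=-\Delta^\top J^{-1}M^{-1}J^{-1}\Delta\le-\tfrac34(1-\eta)\|\Delta\|^2.$$

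Taylor's theorem and $\eta\le\frac15$ yield

$$f(x^+)-f(x)\le\Big(\tfrac12(1+\eta)-\tfrac34(1-\eta)\Big)\|\Delta\|^2\le0.$$

Thus $f(x^+)\le f(x_0)$. The last estimate in (9) then gives $\|x^+\|^2\le\frac{1+\eta}{1-\eta}\|x_0\|^2\le4\|x_0\|^2$, so $x^+\in\mathcal K$. ∎

### B.2 Proof of Theorem 1

Take $C$ large enough for Lemmas 5 and 6 to apply. Let $\mathcal G_t$ be the event that $\mathcal E$ occurs in each of the first $t$ steps, and let $\mathcal G=\mathcal G_T$. By induction and Lemma 6, on $\mathcal G_t$ the iterate $x_t$ is well defined and lies in $\mathcal K$. Applying Lemma 5 conditionally on the past at each step gives

$$\Pr(\mathcal G)\ge\big(1-\min\{\delta/T,m^{-2}\}\big)^T.$$

Hence $\Pr(\mathcal G)\ge1-\delta$ and $\Pr(\mathcal G)^{-1/T}=1+O(m^{-2})$.

Put $D_t=\mathbb E[\mathbf 1_{\mathcal G_t}\|x_t-x^*\|_H^2]$. Lemma 6, again applied conditionally on the past, gives

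$$\Big|D_{t+1}-\frac dmD_t\Big|\le C'\rho\,D_t,$$

where $C'$ depends only on $\kappa$. Iterating and using $D_t\ge0$, we obtain

$$\max\Big\{0,\ \frac dm-C'\rho\Big\}\le\Big(\frac{D_T}{D_0}\Big)^{1/T}\le\frac dm+C'\rho.$$

The quantity in the theorem is $\Pr(\mathcal G)^{-1/T}(D_T/D_0)^{1/T}$. It therefore equals $\frac dm+O(\rho)=\frac dm\big(1+O(1/\sqrt d)\big)$. ∎

## C Verifying the Two Conditions (Proof of Lemma 5)

### C.1 Condition 1

Let $\bar U=\operatorname{diag}(\xi)U$ and $z=\bar U^\top g$. Then $z^\top Bz=g^\top Kg$, where $K=\bar UB\bar U^\top$. Given $\xi$, this form has mean $\operatorname{tr}K$ and variance

$$\sum_i(\mathbb Eg_i^4-1)K_{ii}^2+2\sum_{i\ne j}K_{ij}^2\le(\kappa+1)\|K\|_F^2.$$

Consequently,

$$\mathbb E[zz^\top]=\mathbb E[\bar U^\top\bar U],\qquad\operatorname{Var}[z^\top Bz]\le(\kappa+1)\,\mathbb E\|K\|_F^2+\operatorname{Var}[\operatorname{tr}K].\tag{11}$$

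For a dense sketch, $\bar U^\top\bar U=I$, $\|K\|_F=\|B\|_F$, and $\operatorname{tr}K$ is constant. Condition 1 follows.

For a sparsifier, $\bar U^\top\bar U=\sum_{j=1}^sy_jy_j^\top$, where the vectors $y_j=u_{t_j}/\sqrt{sp_{t_j}}$ are i.i.d. They satisfy $\mathbb E[y_jy_j^\top]=I/s$ and $\|y_j\|^2\le4$. Hence $\mathbb E[zz^\top]=I$, and

$$\mathbb E(y_j^\top By_j)^2\le4\,\mathbb E\|By_j\|^2=\frac4s\|B\|_F^2,\qquad\mathbb E(y_j^\top By_k)^2=\frac1{s^2}\|B\|_F^2\quad(j\ne k).$$

Now $\operatorname{tr}K=\sum_jy_j^\top By_j$ and $\|K\|_F^2=\sum_{j,k}(y_j^\top By_k)^2$. Thus $\operatorname{Var}[\operatorname{tr}K]\le4\|B\|_F^2$ and $\mathbb E\|K\|_F^2\le5\|B\|_F^2$. By (11), we may take $\alpha=5\kappa+9$.

### C.2 Condition 2

We use the one-sided matrix Bernstein inequality [Tro12, Theorem 1.4]. If $X_i$ are independent symmetric $d\times d$ matrices with $\mathbb EX_i=0$, $X_i\preceq I$ and $\|\sum_i\mathbb EX_i^2\|\le\sigma^2$, then for all $t\geq0$,

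$$\Pr\Big\{\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big\}\le d\exp\Big(-\frac{t^2/2}{\sigma^2+t/3}\Big).$$

Take $X_i=I-z_iz_i^\top$ for $i=2,\dots,m$. For a unit vector $v$, Cauchy–Schwarz and (2) give

$$v^\top\mathbb E[X_i^2]v\le\mathbb E\big[\|z_i\|^2(v^\top z_i)^2\big]=\sum_{k=1}^d\mathbb E\big[z_{ik}^2(v^\top z_i)^2\big]\le(1+\alpha)d.$$

So we may take $\sigma^2=(1+\alpha)dm$. If $\mathcal E$ fails and $m\ge8$, then $\lambda_{\max}(\sum_iX_i)>\frac m4-1\ge\frac m8$. Hence

$$\gamma\le d\,e^{-c_0m/d}$$

for some $c_0>0$ depending only on $\alpha$.

Write $\theta=m/d\ge C\log(dT/\delta)\ge C\log(2d)$. For large $C$ we get $\gamma\le\delta/T$, and also

$$m^2\gamma\le\big(d^3e^{-c_0\theta/2}\big)\big(\theta^2e^{-c_0\theta/2}\big)\le1.\qquad∎$$

### C.3 The smaller sketch size in Remark 2

This subsection is not needed for Theorem 1. Oliveira [Oli16, Theorem 1.1] proves the following, with an absolute constant $C_0$. For $k$ i.i.d. vectors with $\mathbb E[z_iz_i^\top]=I$ that satisfy (2), and for any $\beta\in(0,1)$, with probability at least $1-\beta$,

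$$\lambda_{\min}\Big(\frac1k\sum_{i=1}^kz_iz_i^\top\Big)\ge1-C_0\sqrt{\frac{(1+\alpha)\big(d+2\log(2/\beta)\big)}{k}}.$$

Take $k=m-1$ and $\beta=\min\{\delta/T,m^{-2}\}$. Since $\log(2/\beta)\le\log(2T/\delta)+2\log m$, the right side is at least $\frac78$ once $m\ge C(d+\log(T/\delta))$. Also $\frac78(m-1)\ge\frac34m$ for $m\ge7$. So the conclusion of Lemma 5 holds at this sketch size. The rest of the proof of Theorem 1 requires only $m\ge\max\{2d,3600\}$, and applies unchanged. ∎
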